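# Exact One-Step Reachability in Signalized Traffic Networks and the Complexity of Removing Spurious Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coogan, Gol, Arcak, and Belta proved that, under a bound on the time step, a signalized traffic network is componentwise monotone. This yields the smallest box containing the one-step reachable set of a box. We obtain the smallest box without the time step bound. With the bound, we obtain the reachable set itself. If no side of the initial box straddles a saturation flow, this set is a Minkowski sum of junction sets and the disturbance set, truncated at capacity. We then decide exactly whether one box reaches another, assuming the time step bound, junctions of bounded size, and target boxes of bounded resolution. The number of arithmetic operations is linear on tree networks, and quadratic on any road layout if no two actuated links merge. The problem is polynomial whenever the line graph of the junction graph excludes a fixed ladder as a minor. It is NP-complete on subdivided ladders with pendant trees.

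## I. Introduction

A signal controller for a linear temporal logic (LTL) objective can be synthesized by partitioning the state space of a traffic network into boxes and solving a game on the resulting finite abstraction. Polyhedral methods compute the transitions of such an abstraction at a cost that is in general exponential in the number of links [2]. Coogan, Gol, Arcak, and Belta [1] avoid this cost. Their main theorem states that, for a sufficiently small time step, each link's update is monotone in each queue. Two evaluations per link then give the smallest box containing the one-step reachable set. As they point out, different coordinates of this box may be attained from different initial states. The abstraction therefore contains *spurious* transitions, which the network cannot make.

Later work extends this approach to mixed monotone systems [3], partial first-in-first-out junctions [4], and predictive control [5]. Tight decomposition functions, defined in general through optimization problems, give the best bounds of this kind [6], [7]. Changes of coordinates replace boxes with parallelotopes [8], and directed trees of diverging junctions are monotone with respect to a polyhedral cone [9]. These techniques provide enclosures of the reachable set, so they do not certify that a transition can occur.

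In this paper, we strengthen the main theorem of [1] in two ways, each valid for every road layout. Theorem 1 removes the time step assumption, at the price of a third evaluation per link. Theorem 2 keeps the assumption and describes the reachable set exactly, for boxes aligned with the saturation flows. If junctions have bounded size and exogenous vehicles arrive only on entry links, it gives tight bounds in linear time in *any* direction. The bounds of [1] are tight in the coordinate directions.

We then use this structure to remove all spurious transitions, assuming the time step bound, bounded junction size, and bounded resolution. Theorem 3 gives a linear algorithm for trees, a quadratic algorithm for signals without merging movements, and a polynomial algorithm when a fixed ladder is excluded. Theorem 4 shows that ladders make the problem NP-complete. To the best of our knowledge, these results are new. They concern one step of the dynamics, and they do not remove the exponential growth of a gridded partition.

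Several ideas are borrowed. Splitting a queue at a critical value underlies the demand and supply formulation of Daganzo [10] and Lebacque [11]. Our breakpoint count adapts Gusfield's halving argument for parametric shortest paths [12]. Our treatment of cycles is analogous to the enumeration of breakpoints for time-dependent paths by Foschini, Hershberger, and Suri [13]. The structure of graphs without a ladder minor is due to Huynh, Joret, Micek, Seweryn, and Wollan [14].

Sections II–IV give the notation, the model, and the problem. Section V proves the structural results, and Section VI constructs the exact abstraction. Section VII discusses synthesis and proves the hardness result. Section VIII works out two examples, and Section IX concludes.

## II. Preliminaries

A *box* is a nonempty product of bounded intervals, called its *sides*. Inequalities and minima of vectors are taken elementwise, $t^+=\max\{t,0\}$, and sums of sets are Minkowski sums. A *polytope* is a bounded closed convex polyhedron, possibly of lower dimension. In statements about algorithms, the data are rational numbers written in binary.

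Graphs may have parallel edges, which form a cycle of length two, but no loops. A *bridge* is an edge that lies on no cycle. The *pieces* of a graph are the components that remain when all bridges are deleted. A piece has no bridge, and contracting the pieces of a connected graph gives a tree. The *line graph* of $G$ has the edges of $G$ as vertices, two being adjacent if they share an endpoint. The *ladder* $\Lambda_r$ is the $2\times r$ grid.

**Lemma 1** ([14, Theorem 1]). *For every $r$ there is an $h$ with the following property. The vertices of any graph without a $\Lambda_r$ minor can be colored with at most $h$ colors so that, in every connected subgraph without a cutvertex, some color appears exactly once.*

## III. Signalized Network Model

We use the model of [1]. There is a set $\mathcal L$ of $n$ links. Link $l$ runs from intersection $\tau(l)$ to intersection $\eta(l)\ne\tau(l)$, and an *entry link* has no upstream intersection. Link $l$ has capacity $K_l$, saturation flow $c_l$, and queue $x_l\in[0,K_l]$. All boxes of states lie in $\mathcal X=\prod_l[0,K_l]$.

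A *signal* is a set $s\subseteq\mathcal L$ of actuated links. We fix $s$ and **set $c_l=0$ for $l\notin s$**.

The turn ratio $\beta_{jk}\geq 0$ is the fraction of the outflow of $j$ that enters $k$. It vanishes unless $\eta(j)=\tau(k)$, and $\sum_k\beta_{jk}\le1$. We say that $j$ *feeds* $k$, written $j\to k$, if $j\in s$ and $\beta_{jk}>0$. The supply ratios $\alpha_{jk}\ge0$ may depend on $s$ and satisfy

$$\sum_{j:\,j\to k}\alpha_{jk}\le1. \tag{1}$$

Put $\kappa_{jk}=\alpha_{jk}/\beta_{jk}$ for $j\to k$. The service rate and the outflow of link $l$ are

$$\rho_l(x)=\min\Big\{c_l,\ \min_{k:\,l\to k}\kappa_{lk}(K_k-x_k)\Big\},\qquad f_l(x)=\min\{x_l,\rho_l(x)\}. \tag{2}$$

Under exogenous arrivals $d$, the next state is $F(x,d)$, where

$$F_l(x,d)=\min\{K_l,\ y_l(x)+d_l\},\qquad y_l=x_l-f_l+\sum_{j:\,j\to l}\beta_{jl}f_j. \tag{3}$$

By (1) and (2), $0\le y_l\le K_l$. The disturbance ranges over a union $\mathcal D$ of $n_{\mathcal D}$ closed boxes in the nonnegative orthant. We write

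$$\mathtt{Post}(\mathcal I,s)=\{F(x,d)\mid x\in\mathcal I,\ d\in\mathcal D\}.$$

The following time step bound is Assumption 2 of [1], restricted to actuated links. It is in force only where stated.

**Assumption 1.** *If $j\to k$ and $k\in s$, then $c_j\le\kappa_{jk}(K_k-c_k)$.*

## IV. Problem Formulation and Approach

Each transition of an abstraction answers an instance of the following question.

**Transition Problem.** *Given a network, a signal $s$, and boxes $\mathcal I$ and $\mathcal I'$, decide whether $\mathtt{Post}(\mathcal I,s)\cap\mathcal I'\ne\emptyset$.*

The test in [1] checks one coordinate at a time and gives a necessary condition. To solve the problem exactly, we show that once we know which side of $c_l$ a queue lies on, the two ends of the link interact only through a sum of two numbers. After finitely many further case distinctions, the constraint on this sum is a single inequality. The number of cases depends on the following quantity.

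**Definition 1** (Resolution). A box has *resolution* $N\in\{1,2,\dots\}$ if, for every $l$, its side in coordinate $l$ has length at least $c_l/N$.

For example, if saturation flows are at most 20 vehicles per step, as in the case study of [1], then a box with sides of 10 vehicles has resolution 2.

## V. Structural Properties of Traffic Networks

### A. Componentwise Bounds for Any Time Step

Call $k\ne l$ *adjacent* to $l$ if some link feeds both.

**Theorem 1.** *For every network and signal, with the other variables held fixed:*

1. *$F_l$ is nonincreasing in $x_k$ if $k$ is adjacent to $l$.*
2. *$F_l$ is nondecreasing in $d_l$, and in $x_k$ for every other $k\ne l$.*
3. *$F_l$ is nonincreasing in $x_l$ for $x_l\le\rho_l$ and nondecreasing for $x_l\ge\rho_l$. The value $\rho_l$ does not depend on $x_l$.*

*Under Assumption 1, $F_l$ is constant in $x_l$ for $x_l\le\rho_l$, which recovers [1, Theorem 1].*

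*Proof.* Since $F_l$ is a nondecreasing function of $y_l+d_l$, it suffices to consider $y_l$. For $j\to l$, let

$$\gamma_j=\beta_{jl}\min\Big\{x_j,\ c_j,\ \min_{k\ne l:\,j\to k}\kappa_{jk}(K_k-x_k)\Big\}.$$

Then

$$y_l=(x_l-\rho_l)^++\sum_{j:\,j\to l}\min\{\gamma_j,\ \alpha_{jl}(K_l-x_l)\}, \tag{4}$$

and neither $\rho_l$ nor $\gamma_j$ involves $x_l$.

An adjacent link starts at $\tau(l)$. As there are no self-loops, it neither feeds $l$ nor is fed by $l$. Its queue therefore enters (4) only through the supply terms of the $\gamma_j$, which proves 1). Any other $x_k$ with $k\neq l$ enters only through $\rho_l$, which is nonincreasing in it, or through the first term of $\gamma_k$. This proves 2).

By (1), the sum in (4) is nonincreasing and 1-Lipschitz in $x_l$. The first term of (4) is zero for $x_l\le\rho_l$ and has slope one afterwards. This proves 3).

Finally, let Assumption 1 hold and $x_l\le\rho_l$. If $l\notin s$, then $x_l=0$ and there is nothing to prove. Otherwise $\alpha_{jl}(K_l-x_l)\ge\alpha_{jl}(K_l-c_l)\ge\beta_{jl}c_j\ge\gamma_j$, so $y_l=\sum_j\gamma_j$. ∎

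**Corollary 1.** *Consider any network, with $\underline x\le x\le\overline x$ and $\underline d\le d\le\overline d$. Let $\underline z(t)$ be the state with $x_l=t$, the links adjacent to $l$ at their upper bounds, and the remaining links at their lower bounds. Define $\overline z(t)$ with the bounds exchanged. Let $t^*$ be the point of $[\underline x_l,\overline x_l]$ nearest to $\rho_l(\underline z(\underline x_l))$. Then*

$$\min F_l=F_l(\underline z(t^*),\underline d),\qquad \max F_l=\max\big\{F_l(\overline z(\underline x_l),\overline d),\ F_l(\overline z(\overline x_l),\overline d)\big\}.$$

*Proof.* By parts 1) and 2), $F_l(\underline z(x_l),\underline d)\le F_l(x,d)\le F_l(\overline z(x_l),\overline d)$. By part 3), the left side is least at $x_l=t^*$, and the right side is greatest at an endpoint. ∎

*Remark 1.* Monotonicity can fail without Assumption 1. Let $l$ have $K_l=1$, $c_l=1/2$, and no downstream link. Let it be fed by two links with $c=\beta=1$, $\alpha=1/2$, and queues $1$ and $0$. At $x_l=0,\ 1/2,\ 1$, we get $y_l=1/2,\ 1/4,\ 1/2$, so evaluation at two corners misses the minimum.

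### B. Separation Across Junctions

Corollary 1 determines the projections of the reachable set onto the axes. To describe the set itself, we group the ends of links that interact under $s$.

**Definition 2** (Junction graph). Each link has a *front* (its downstream end) and a *rear* (its upstream end). Join the front of $j$ to the rear of $k$ whenever $j\to k$. The resulting connected classes of ends are the *junctions*. The *junction graph* $G_s$ has the junctions as vertices, and for each link an edge between the junctions containing its two ends. We write $\Delta$ for its maximum degree.

The graph $G_s$ arises from the undirected road graph, with a separate origin for each entry link, by splitting vertices. It therefore has no loops, and it is a forest if the road graph is. Constants in $O(\cdot)$ may depend on $\Delta$.

Split each queue as $x_l=a_l+b_l$, where

$$a_l=\min\{x_l,c_l\},\qquad b_l=(x_l-c_l)^+.$$

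The *local variables* $z_v$ of a junction $v$ are the $a_j$ of its fronts and the $b_k$ of its rears. Distinct junctions share no variable. A box is *aligned* if, for every $l$, its side in coordinate $l$ lies in $[0,c_l]$ or in $[c_l,\infty)$. A gridded partition becomes aligned when one threshold per link is added.

**Theorem 2.** *Let Assumption 1 hold. There are continuous piecewise affine maps $\Phi_v$, each vanishing outside the coordinates of the links at $v$, such that*

$$y(x)=\sum_v\Phi_v(z_v)\qquad\text{for all }x\in\mathcal X. \tag{5}$$

*If $\mathcal I$ is a closed aligned box and $R_v=\{\Phi_v(z_v)\mid x\in\mathcal I\}$, then*

$$\mathtt{Post}(\mathcal I,s)=\Big\{\min\{K,\zeta\}\ \Big|\ \zeta\in\mathcal D+\sum_vR_v\Big\}. \tag{6}$$

*Each $R_v$ is a union of at most $\Delta^\Delta$ polytopes of dimension at most $\Delta$.*

*Proof.* We first show that

$$f_j=\min\Big\{a_j,\ \min_{k:\,j\to k}\kappa_{jk}(K_k-c_k-b_k)\Big\}. \tag{7}$$

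By (2), this holds with $x_k$ in place of $c_k+b_k$. If $x_k\ge c_k$, these two numbers are equal. If $x_k<c_k$, then $k\in s$ and $b_k=0$, and Assumption 1 gives

$$\kappa_{jk}(K_k-x_k)\ge\kappa_{jk}(K_k-c_k)\ge c_j\ge a_j.$$

Neither version of the term then affects the minimum, which proves (7).

Now write $y_l=p_l+u_l$, where

$$p_l=a_l-f_l\in[0,c_l],\qquad u_l=b_l+\sum_{j:\,j\to l}\beta_{jl}f_j. \tag{8}$$

By (7), $p_l$ depends only on the local variables at the front of $l$, and $u_l$ only on those at its rear. Let $\Phi_v$ have entry $p_j$ for each front $j$ in $v$, entry $u_k$ for each rear $k$ in $v$, and zeros elsewhere. This gives (5).

Let $X_l$ be a side of the aligned box $\mathcal I$. As $x_l$ ranges over $X_l$, the pair $(a_l,b_l)$ ranges over

$$X_l\times\{0\}\qquad\text{or}\qquad\{c_l\}\times(X_l-c_l). \tag{9}$$

Both sets are products, so the vectors $z_v$ range independently over closed boxes. Hence $y(\mathcal I)=\sum_vR_v$, and (6) follows from (3).

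A junction has at most $\Delta$ fronts, and each minimum in (7) has at most $\Delta$ terms. Each choice of minimizing terms defines a polytope of values of $z_v$ on which $\Phi_v$ is affine. This proves the last claim. ∎

The next corollary computes the support function of the reachable set, which determines its convex hull.

**Corollary 2.** *Let Assumption 1 hold, let $\Delta$ be fixed, and let $\mathcal I$ be closed and aligned. Suppose that exogenous vehicles arrive only on links that no link feeds. For any $\theta\in\mathbb R^n$, the maximum of $\theta^Tx'$ over $x'\in\mathtt{Post}(\mathcal I,s)$ can be computed with $O(n_{\mathcal D}n)$ arithmetic operations.*

*Proof.* Fix one box of $\mathcal D$. If $l$ is fed, then $F_l=p_l+u_l$. Otherwise $F_l=\min\{K_l,p_l+b_l+d_l\}$, where $b_l$ and $d_l$ occur in no other coordinate. In this case, assign the whole term and these two variables to the junction at the front of $l$.

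Then $\theta^TF$ is a sum of at most $2n$ piecewise affine functions of disjoint sets of at most $3\Delta$ variables. By (9), the functions can be maximized separately, each by a bounded number of linear programs of bounded size. ∎

## VI. Exact Finite State Representation

We now solve the Transition Problem. The initial box need not be aligned in this section.

### A. One Inequality per Link

**Definition 3** (Labeled system). A *labeled system* consists of a graph of maximum degree at most $\Delta$, a set of $w$ labels, and a family of local sets. Each edge has a *port* at each endpoint. For each vertex $v$ and each labeling $\sigma$ of its ports, the local set $R_v^\sigma$ is an explicitly listed finite union of polytopes, with one coordinate per port.

A *solution* gives each edge a label, which both of its ports inherit, and gives each vertex a point $\xi_v\in R_v^\sigma$. On every edge, the two port values must have sum at most zero.

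**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal I$, $\mathcal I'$, and $\mathcal D$ be closed boxes, with $\mathcal I'$ of resolution $N$. There is a labeled system on $G_s$ with $w=4N$ that has a solution if and only if $\mathtt{Post}(\mathcal I,s)$ meets $\mathcal I'$. Each local set consists of $O(1)$ polytopes with $O(1)$ vertices and is computed with $O(1)$ operations.*

*Proof.* Fix a link $l$, and let $[\lambda',\mu']$ and $[\underline d_l,\overline d_l]$ be its sides in $\mathcal I'$ and $\mathcal D$. Put $\lambda=\lambda'-\overline d_l$. Put $\mu=\mu'-\underline d_l$ if $\mu'<K_l$, and $\mu=K_l$ otherwise. Since $y_l\le K_l$, some admissible $d_l$ gives $F_l\in[\lambda',\mu']$ exactly when

$$\lambda\le p_l+u_l\le\mu. \tag{10}$$

Moreover, $\mu-\lambda\ge\mu'-\lambda'\ge c_l/N$.

A label of $l$ records three choices:

- Whether $x_l\le c_l$ or $x_l\ge c_l$. Applying (9) to this part of the side of $\mathcal I$ gives separate conditions on $a_l$ and $b_l$.
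- A value $\pi=ic_l/N$, with $i\in\{0,\dots,N-1\}$, such that $\pi\le p_l\le\pi+c_l/N$.
- Whether $u_l\ge\lambda-\pi$ or $u_l\le\lambda-\pi$.

If $u_l\ge\lambda-\pi$, the lower bound in (10) holds automatically. We then give the front port the value $p_l-\mu$ and the rear port the value $u_l$.

If $u_l\le\lambda-\pi$, then $p_l+u_l\le\lambda+c_l/N\le\mu$, so the upper bound holds automatically. We then give the ports the values $\lambda-p_l$ and $-u_l$.

In both cases, (10) is equivalent to the two port values having sum at most zero.

By the proof of Theorem 2, each of these conditions and port values involves the local variables of only one junction. Let $R_v^\sigma$ be the set of port vectors produced by those $z_v$ that satisfy the conditions of $\sigma$. It is empty if a label selects an empty part of a side. Fixing the minimizers in (7) makes all conditions and port values affine, which gives the size bound.

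A state in $\mathcal I$ that satisfies (10) for all $l$ admits a label on every link, and so gives a solution. Conversely, take a solution and choose local variables that produce each $\xi_v$. The two ends of $l$ have the same label, so $(a_l,b_l)$ is the splitting of a point $x_l$ in the side of $\mathcal I$. The resulting state satisfies (10) for all $l$. ∎

### B. Solving Labeled Systems

We repeatedly use an operation that we call *absorption*. Let a bridge $e$ join a part $U$ of the graph to a vertex $v$, with no other edge leaving $U$. For each label $\sigma$ of $e$, let $\psi(\sigma)$ be the least value of the port of $e$ in $U$, subject to the constraints within $U$. Set $\psi(\sigma)=+\infty$ if they cannot be met.

Delete $U$ and $e$. Intersect each polytope at $v$ with the half-space in which the port of $e$ has value at most $-\psi(\sigma)$, project out this port, and take the union over $\sigma$. The solutions of the new system are exactly the restrictions of solutions of the old one.

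The total number of polytopes at $v$ does not increase, and each is cut at most $\Delta$ times. Each finite $\psi(\sigma)$ is the value of a linear program formed from original polytopes and edge inequalities. Bit lengths therefore stay polynomial through any sequence of absorptions.

**Lemma 3.** *Solvability of the system in Lemma 2 can be decided with $O(nw^\Delta)$ operations if $G_s$ is a forest. It can be decided with $O(n^2w^{2\Delta})$ operations if each component of $G_s$ has at most one cycle.*

*Proof.* Each vertex carries $O(w^\Delta)$ polytopes of bounded size, so absorbing a leaf costs $O(w^\Delta)$ operations. Repeated absorption reduces a tree to one vertex, where we check for nonemptiness. This proves the first claim.

A component with one cycle reduces to a cycle with vertices $v_1,\dots,v_m$ and edges $e_1,\dots,e_m$. Suppose it has a solution. Fix the labels of this solution and polygons $Q_i$ containing its points. We claim that there is a solution in which some $\xi_{v_i}$ is an extreme point of $Q_i$.

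Let $P$ be the set of points of $\prod_iQ_i$ that satisfy the inequalities of $e_1,\dots,e_{m-1}$. The sum on $e_m$ attains its minimum over $P$ at an extreme point $\xi^*$. This minimum is at most zero, so $\xi^*$ is a solution.

If the claim fails, each $\xi^*_{v_i}$ is the midpoint of a segment in $Q_i$ with direction $\delta_i\ne0$. Consider perturbations $(t_1\delta_1,\dots,t_m\delta_m)$. Keeping the sums on $e_1,\dots,e_{m-1}$ unchanged imposes $m-1$ homogeneous equations on $m$ unknowns, and these have a nonzero solution. Small multiples of this perturbation, of either sign, keep $\xi^*$ in $P$. This contradicts extremality and proves the claim.

It thus suffices to try the $O(mw^\Delta)$ choices of an index $i$, labels at $v_i$, and an extreme point of a polygon for those labels. Each choice fixes both port values at $v_i$. We may then split $v_i$ into two leaves and solve the resulting path with $O(mw^\Delta)$ operations. ∎

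To handle more cycles, we say that a forest has *depth* $0$. For $h\ge1$, a graph has *depth at most $h$* if each of its pieces can be turned into a graph of depth at most $h-1$ by deleting at most three edges. For fixed $h$, suitable edges can be found in polynomial time by recursive exhaustive search.

**Lemma 4.** *For fixed $\Delta$, $w$, and $h$, solvability of labeled systems of depth at most $h$ can be decided in polynomial time.*

*Proof.* We also allow labeled ports that belong to no edge, called *terminals*, with at most $\Delta$ ports per vertex in total. For a labeling $\sigma$ of the terminals, the *profile* $S^\sigma$ is the set of vectors that are at least the vector of terminal values of some solution with these labels. It is a finite union of closed polyhedra. Without terminals, it records only whether a solution exists.

We prove that, for fixed $h$ and $t$, the profiles of a system of depth at most $h$ with at most $t$ terminals can be listed as unions of polyhedra in polynomial time.

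*Step 1: Gluing.* Take a bounded number of systems with known profiles and a bounded number of terminals, and pair some terminals into edges. To obtain the new profiles, enumerate the compatible labels and one polyhedron from each system, impose the new inequalities, and project out the paired coordinates. This is exact, because decreasing a port value preserves an edge inequality. It takes polynomial time, because the dimension is bounded.

*Step 2: Chains.* Take $m$ systems with known profiles and two terminals each, joined in series. Encode a two-terminal profile by

$$\phi^{\sigma\sigma'}(z)=\min\{z'\mid(-z,z')\in S^{\sigma\sigma'}\}\in\mathbb R\cup\{+\infty\},$$

and set $\phi^{\sigma\sigma'}(+\infty)=+\infty$. This function is nondecreasing and piecewise affine. Conversion between it and the profile is a planar envelope computation and takes polynomial time. Joining two systems gives

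$$\phi^{\sigma\sigma''}=\min_{\sigma'}\ \phi_2^{\sigma'\sigma''}\circ\phi_1^{\sigma\sigma'}. \tag{11}$$

Say that a function has *size* $M\ge1$ if there are at most $M$ breakpoints such that, on each complementary open interval, it is affine or identically $+\infty$. Values at the breakpoints are stored separately.

Suppose $\phi_1$ and $\phi_2$ have size $M$. A new breakpoint of $\phi_2\circ\phi_1$ is needed only where $\phi_1$, inside an interval on which it has positive slope, takes a value that is a breakpoint of $\phi_2$. Since $\phi_1$ is nondecreasing, this happens at most once for each such value. The composition therefore has size $2M$.

The $w$ compositions in (11) have at most $2wM$ breakpoints together. On each complementary interval, their minimum has at most $w-1$ more. Hence (11) has size

$$2wM+(w-1)(2wM+1)\le3w^2M.$$

Join the systems in consecutive pairs, for $\lceil\log_2m\rceil$ rounds. The final size is at most $(3w^2)^{\lceil\log_2m\rceil}$ times the largest initial size, which is polynomial. Each stored number arises from numbers of the previous round by a bounded number of arithmetic operations. Bit lengths thus grow by a constant factor per round and also remain polynomial.

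*Step 3: Induction on $h$, for all fixed $t$.* The profiles of one piece with a bounded number of terminals can be computed in polynomial time. For a single vertex this is immediate, and no other case occurs when $h=0$. Otherwise, cut at most three edges to reduce the depth, which adds at most six terminals. Apply the induction hypothesis, and restore the edges by Step 1.

Now let the graph be connected, and let $T$ be its tree of pieces. We may assume $t\ge1$. Mark the pieces that contain terminals, or one arbitrary piece if there are none. While $T$ has an unmarked leaf, regard the port of its bridge as its only terminal, compute its profiles, and absorb it.

When this process ends, $T$ has at most $t$ leaves. Call a piece *special* if it is marked or has degree at least three in $T$. There are at most $2t$ special pieces, and each has at most $2t$ terminals once its bridges are cut. The other pieces form at most $2t$ chains. Compute the profiles of all pieces, apply Step 2 to the chains, and finish with Step 1.

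For a disconnected graph, treat each component in this way. Components without terminals need only be solvable, and the at most $t$ others are combined by Step 1. ∎

**Lemma 5.** *Let $r$ and $h$ be as in Lemma 1. A graph $G$ has depth at most $h$ if its line graph has no $\Lambda_r$ minor. The same holds if $G$ has maximum degree at most three and no $\Lambda_r$ minor.*

*Proof.* In the first case, Lemma 1 colors the edges of $G$. We show by induction on $i$ that a subgraph whose edges use at most $i$ colors has depth at most $i$. For $i=0$ there are no edges. Otherwise, let $B$ be a piece of the subgraph with at least one edge. Deleting any one edge leaves $B$ connected, so the line graph of $B$ is connected and has no cutvertex. Some color therefore appears on exactly one edge of $B$. Deleting this edge leaves at most $i-1$ colors.

In the second case, color the vertices of $G$ and use induction on the number of colors on nonisolated vertices. A piece has no cutvertex, because a cutvertex of degree at most three is incident with a bridge. Hence some vertex has a color that is unique in the piece. Deleting its at most three edges isolates it and removes that color from the count. ∎

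### C. Constructing the Transition System

**Theorem 3.** *Let Assumption 1 hold, let $\Delta$ be fixed, and let $\mathcal I'$ have resolution $N$. The Transition Problem can be decided exactly within the following bounds.*

1. *If $G_s$ is a forest, $O(n_{\mathcal D}\,n\,N^\Delta)$ arithmetic operations suffice.*
2. *If each component of $G_s$ has at most one cycle, $O(n_{\mathcal D}\,n^2N^{2\Delta})$ operations suffice. This applies to every road layout if no link is fed by two links, and also if no link feeds two links.*
3. *For fixed $N$ and $r$, polynomial time suffices if the line graph of $G_s$ has no $\Lambda_r$ minor, or if $\Delta\le3$ and $G_s$ has no $\Lambda_r$ minor.*

*The numbers used in 1) and 2) have polynomial bit length.*

*Proof.* Suppose first that $\mathcal I$ and $\mathcal I'$ are closed. Apply Lemma 2 to each box of $\mathcal D$. The bounds in 1) and 2) follow from Lemma 3, and 3) follows from Lemmas 4 and 5.

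If no link is fed by two links, each junction contains at most one front. Each edge of $G_s$ has exactly one front, so no component has more edges than vertices. Each component thus has at most one cycle. If no link feeds two links, the same argument applies to rears.

For general boxes, move each excluded endpoint inward by $\varepsilon$ and include the new endpoint. A transition exists if and only if it survives for some $\varepsilon>0$. For a fixed disturbance box and fixed minimizers in (2) and (3), the largest admissible $\varepsilon\le1$ is the value of a linear program. If positive, this value is at least $2^{-P}$, where $P$ is a fixed polynomial in the input length.

Enlarge $P$ so that $2^{-P}$ is at most a quarter of every nonzero side length, and use the constant $\varepsilon=2^{-P}$. This gives an equivalent instance with closed boxes and resolution $2N$. ∎

**Definition 4** (Exact abstraction). Given a finite box partition $\{\mathcal I_q\}$ of $\mathcal X$, the *exact abstraction* has the transition $q\xrightarrow{s}q'$ if and only if $\mathtt{Post}(\mathcal I_q,s)$ meets $\mathcal I_{q'}$.

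In general, this takes one test for each triple $(q,s,q')$. For grids, the number of tests is controlled by the number of true transitions.

**Corollary 3.** *For a gridded partition of resolution $N$ with $M_l$ intervals on link $l$, the successors of $q$ under $s$ can be listed by solving at most $\sum_lM_l$ Transition Problems of resolution $N$ per successor.*

*Proof.* Choose the intervals of the target one link at a time, leaving the later sides equal to $[0,K_l]$. Discard a partial choice if its box is not reachable. Every retained choice extends to a successor. Hence the number of retained choices at each stage is at most the number of successors, and extending one of them to link $l$ takes $M_l$ tests. ∎

## VII. Controller Synthesis and Its Cost

### A. Synthesis Summary

Every step of the network is a transition of the exact abstraction. If the partition respects the atomic propositions, the synthesis procedure of [1], [2] therefore applies unchanged and gives the same guarantee.

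Any abstraction on the same partition that represents every step of the network contains all transitions of the exact one. An objective that can be enforced on the abstraction of [1] can thus be enforced on the exact abstraction. Section VIII shows that the converse fails.

### B. Computational Requirements

For fixed $\Delta$ and $N$, an exact test on a forest has the same order of cost, $O(n_{\mathcal D}n)$, as the box test of [1]. The exponent in part 3) of Theorem 3 grows with $\Delta$, $N$, and $r$, so that part serves mainly to locate the boundary of tractability. We now show that its restriction on ladders cannot be dropped unless P = NP.

**Theorem 4.** *The Transition Problem is NP-complete. It remains so when Assumption 1 holds, $\Delta=3$, $N=1$, $\mathcal D=\{0\}$, and $G_s$ is a subdivided ladder with pendant trees.*

*Proof.* After guessing a disturbance box and the minimizers in (2) and (3), we are left with a system of weak and strict linear inequalities. The problem is therefore in NP.

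We reduce from the NP-complete problem PARTITION [15]. After scaling, an instance consists of positive rationals $\omega_1,\dots,\omega_r$ with sum $2$, and asks whether they can be split into two sets of sum $1$. We may assume $\omega_i\le1$.

*Network.* Take two copies of a road with links $m_0,\dots,m_{2r+1}$. For $1\le j\le2r+1$, link $m_{j-1}$ and a side link $g_j$ merge into $m_j$, each with $\beta=1$ and $\alpha=1/2$. For $1\le i\le r$, an entry link $e_i$ feeds the two copies of $g_{2i-1}$, with $\beta=1/2$ and $\alpha=1$. We call these side links *rung links* and give them saturation flow $\omega_i$. The other side links are entry links with saturation flow $1$. The links $m_j$ and $e_i$ have saturation flow $2$. All links are actuated and have capacity $6$.

Assumption 1 holds, because $2\le\frac12(6-2)$ at merges and $2\le2(6-\omega_i)$ at diverges. The graph $G_s$ has the stated form.

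*Boxes.* The sides of $\mathcal I$ are $[0,6]$ on rung links and $[2,4]$ elsewhere. For $1\le i\le r$, the sides of $\mathcal I'$ are $[3,6]$ on $e_i$, $[0,3]$ on $m_{2i-1}$, and $[4,6]$ on $m_{2i}$. Its other sides are $[0,6]$. Thus $\mathcal I'$ has resolution $1$.

*Dynamics.* Let $x\in\mathcal I$, and on either road put $t_j=(6-x_{m_j})/2\in[1,2]$. By (2), $f_{m_{j-1}}=t_j$ and $f_{g_j}=\min\{x_{g_j},c_{g_j}\}$. In particular, $f_{g_{2i}}=1$. For $1\le j\le2r$,

$$F_{m_j}=6-t_j-t_{j+1}+f_{g_j}.$$

The target conditions on this road are therefore

$$t_{2i-1}+t_{2i}\ge3+f_{g_{2i-1}},\qquad t_{2i}+t_{2i+1}\le3,\qquad1\le i\le r. \tag{12}$$

*A transition gives a partition.* Subtracting the inequalities in (12) and summing over $i$ yields

$$\sum_{i=1}^rf_{g_{2i-1}}\le t_1-t_{2r+1}\le1 \tag{13}$$

on each road. Next, $x_{e_i}\le4$ and $F_{e_i}\ge3$ force $f_{e_i}\le1$. Since $x_{e_i}\ge2=c_{e_i}$, a supply term in (2) is at most $1$. Some copy of $g_{2i-1}$ thus has queue at least $11/2$, and its outflow is $\omega_i$. Assign item $i$ to the road of one such copy. By (13), each road receives weight at most $1$, and hence exactly $1$.

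*A partition gives a transition.* Assign one set of items to each road. Set $x_{e_i}=4$. Set $x_{g_{2i-1}}=6$ on the road of item $i$ and $x_{g_{2i-1}}=0$ on the other. Then $f_{e_i}=0$ and $F_{e_i}=4$. On each road, choose

$$t_1=2,\qquad t_{2i+1}=t_{2i-1}-f_{g_{2i-1}},\qquad t_{2i}=3-t_{2i+1}.$$

These numbers lie in $[1,2]$ and satisfy (12). The remaining coordinates may be chosen arbitrarily in their sides. ∎

For networks built from simple merges and diverges, this gives a dichotomy.

**Corollary 4.** *Let $\mathcal C$ be a class of graphs closed under taking minors, subdividing edges, and attaching pendant edges. Consider instances that satisfy Assumption 1, with $\Delta\le3$, fixed resolution, and $G_s\in\mathcal C$. The Transition Problem is in P if $\mathcal C$ omits some ladder, and is NP-complete otherwise.*

*Proof.* If $\Lambda_r\notin\mathcal C$, then no graph in $\mathcal C$ has a $\Lambda_r$ minor, and Theorem 3 applies. Otherwise $\mathcal C$ contains all graphs used in Theorem 4. ∎

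## VIII. Case Study

Consider first the corridor of [1, Section VIII], with links 1–4 actuated. These links have saturation flow $20$, and links 2–4 have capacity $50$ and no exogenous arrivals. Along the corridor, $\beta=1/2$ and $\alpha=1$. The junction graph is a forest.

Let $x_1,x_2,x_4\in[0,10]$ and $x_3\in[40,50]$. Then

$$F_2=\tfrac12x_1+\big(x_2-2(50-x_3)\big)^+,\qquad F_3=\min\{x_3+\tfrac12x_2,\ 50\}-20.$$

The second term of $F_2$ is positive only if $F_3=30$. The reachable pairs $(F_2,F_3)$ form the set

$$\big([0,5]\times[20,30]\big)\ \cup\ \big([0,15]\times\{30\}\big).$$

The smallest enclosing box is $[0,15]\times[20,30]$, and two thirds of its area is unreachable.

Refining the partition does not always repair this loss. Let entry links 1 and 2 both feed links 3 and 4, which leave the network. Take $K_l=4$, $c_l=2$, $\alpha=\beta=1/2$, and $\mathcal D=\{0\}$, with a single signal that actuates every link. Assumption 1 holds and $G_s$ is a tree. Whenever $x_3,x_4\le2$, we have $F_3=F_4=(a_1+a_2)/2$. Hence the formula

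$$\varphi=\square\Big((x_3\le2\wedge x_4\le2)\rightarrow\bigcirc\neg(x_3<1\wedge x_4>1)\Big),$$

where $\square$ means "always" and $\bigcirc$ means "next", holds from every state of the exact abstraction on the nine boxes defined by its propositions.

Now take any finite box partition that respects these propositions. Some cell contains two points $(t,2-t,0,0)$ and $(t',2-t',0,0)$ with $0\le t<t'\le2$. Being a box, it also contains $(t,2-t',0,0)$ and $(t',2-t,0,0)$. Their successors have $x_3=x_4<1$ and $x_3=x_4>1$, respectively. Every box containing both successors contains a state with $x_3<1<x_4$. Thus $\varphi$ fails on the abstraction of [1], and on any abstraction that encloses each reachable set in one box, however fine the partition is.

## IX. Conclusions

We have extended the componentwise bounds of [1] to arbitrary time steps. Under the original time step bound, we have shown that the dynamics separate across junctions, which determines the one-step reachable set of an aligned box. For bounded junction size and resolution, this structure gives exact transition tests in polynomial time on trees, under signals without merges, and when the line graph of the junction graph excludes a fixed ladder. On subdivided ladders with pendant trees, the problem is NP-complete.

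Two consecutive transitions of the exact abstraction may still require different states in their common cell. It remains open whether longer paths can be checked efficiently on the same networks, and whether the polynomial bounds persist without Assumption 1.
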